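\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hp}{\hat{\pi}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\title{A simple proof, and a correction, of the exact coverage theorem for
switched Z-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
To simulate from a parametric model, one hands a parameter and some noise to an
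algorithm. The procedure can also be run backwards: keep the observed
statistic, draw fresh noise and solve for the parameter. Guerrier, Karemera,
Orso and Victoria-Feser (\cite{gkov}) call the solutions switched Z-estimators,
or SwiZs. Their main result, Theorem~28, makes two claims. The solution is a
$\C^1$-diffeomorphic image of the noise, with a density given by a ratio of
Jacobians, and its exact percentile sets have exact frequentist coverage at any
sample size. Both claims are false as printed, so no proof of the literal
statement is possible. This note corrects the statement and gives a short proof
of the corrected theorem, under either of the two sets of conditions
of~\cite{gkov} and with their countable exceptional sets.

The statistical idea goes back to the fiducial argument (\cite{fisher}) and to
functional models (\cite{ds}, see~\cite{dawid} for a review). For a scalar
parameter, exact coverage is known when the generating equation is uniquely
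solvable and is monotone in the parameter, in the same direction for every value
of the noise (\cite[Theorem~1]{tl}, see also~\cite{bs,le}). The later work on
the implicit bootstrap similarly assumes a monotone representation of the
solution (\cite[Assumption~C]{okvg}). These are the closest results to ours.
They take as hypotheses the global solvability and the common orientation which
must here be deduced from conditions on derivatives.

For solvability, \cite{gkov} quotes a global implicit function theorem
(\cite{cristea}), which in turn rests on a global inversion theorem
(\cite{palais}). Results of this kind are usually proved by lifting paths and
homotopies (\cite[Section~1]{dgz}), by constructing a flow and studying its
basins of attraction (\cite{gordon}, \cite[Section~2]{dgz}), or by the mountain
pass theorem (\cite{katriel,idczak}). We use none of these results. Our argument
is a discrete version of the one based on Newton's flow, and it only needs the
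textbook fact that a damped Newton step shrinks the residual (see
e.g.~\cite{or}). The step is an explicit continuous map, so nothing has to be
lifted or continued, and even the local inverse function theorem is not needed.
Coverage then follows from one observation: solution curves belonging to
different values of the statistic cannot cross.

Section~\ref{sec:setup} fixes the notation. In Section~\ref{sec:fs} we state the
theorem and list its differences from the printed one.
Section~\ref{sec:ex} gives the counterexamples behind these differences. In
particular, the claim on percentiles fails for a smooth model with two
parameters. The proofs are in the Appendix.

\section{Setup}\label{sec:setup}
The sample size is fixed and omitted from the notation. The data are generated
as $g(\theta_0,u_0)$, where $\theta_0\in\Theta\subseteq\R^p$ and the law of the
noise $u_0$ is known. By the data reduction of~\cite[Assumption~24]{gkov}, the
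estimating function depends on the noise only through a $p$-dimensional variable
$w$. It is thus a map
\[
  \varphi:\Theta\times W\times\Pi\to\R^p,
\]
where $\Pi\subseteq\R^p$ is the set of auxiliary parameters. The variable $w$
has a density $\rho$ on a connected open set $W\subseteq\R^p$. The noise $w_0$
behind the data and the simulated noise $w$ are independent, with the same law.

\begin{definition}[SwiZs]
The auxiliary estimator $\hp$ is the zero of $\varphi(\theta_0,w_0,\cdot)$.
Given $\hp=\pi$, the SwiZs $\hth$ is the zero of $\varphi(\cdot,w,\pi)$ in a set
$\Theta_\pi\subseteq\Theta$. Its conditional distribution function is
$F_\pi(\theta)=\Pr(\hth\leq\theta\mid\hp=\pi)$, the inequality being
componentwise.
\end{definition}

The set $\Theta_\pi$ is denoted $\Theta_n$ in~\cite{gkov}. The map $\varphi$ and
the sets $\Theta$, $\Pi$ and $\{(\theta,\pi):\theta\in\Theta_\pi\}$ are Borel, so
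uniquely defined zeros are measurable (Appendix~\ref{app:gen}). The next
definition restates Definitions~19 and~20 of~\cite{gkov}.

\begin{definition}[percentile set]
Let $\alpha_1,\alpha_2\geq0$ with $\alpha=\alpha_1+\alpha_2\in(0,1)$. The
percentile set is
\[
  C_\pi=\{\theta\in\Theta_\pi:\alpha_1<F_\pi(\theta)<1-\alpha_2\}.
\]
It is an exact $\alpha$-credible set if $\Pr(\hth\in C_{\hp}\mid\hp)=1-\alpha$.
It has exact coverage if $\Pr(\theta_0\in C_{\hp})=1-\alpha$.
\end{definition}

\section{Exact frequentist inference in finite sample}\label{sec:fs}
Both sets of conditions are built from one property of maps of two arguments.

\begin{definition}[proper and regular maps]\label{def:reg}
A continuous map of several arguments is \emph{proper in each argument} if,
along any sequence on which the map is bounded and all arguments but one
converge in their domains, the remaining argument has a subsequence converging
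in its domain.

Let $X,Y\subseteq\R^p$ be nonempty, connected and open. A continuous map
$f:X\times Y\to\R^p$ is \emph{regular} if there is an at most countable
``exceptional'' set $K\subset X\times Y$ such that:
\begin{enumerate}[label=\roman*.]
  \item $f$ is continuously differentiable on $(X\times Y)\setminus K$;
  \item $D_xf$ and $D_yf$ are invertible on $(X\times Y)\setminus K$;
  \item $f$ is proper in each argument.
\end{enumerate}
\end{definition}

When $X=Y=\R^p$, condition (\textit{iii}) says that $\norm{f}\to\infty$ as one
argument diverges while the other stays bounded.

\begin{assumption}[auxiliary parameter fixed]\label{ass:A}
The following hold:
\begin{enumerate}[label=\roman*.]
  \item for every $(\theta,w)\in\Theta\times W$, the map
  $\varphi(\theta,w,\cdot)$ has exactly one zero $\hp(\theta,w)$;
  \item for every $\pi\in\Pi$, the map $\varphi(\cdot,\cdot,\pi)$ is regular on
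  $\Theta_\pi\times W$;
  \item $\theta_0\in\Theta_{\hp(\theta_0,w)}$ for every $w\in W$.
\end{enumerate}
\end{assumption}

\begin{assumption}[parameter or noise fixed]\label{ass:B}
We have $\Theta_\pi=\Theta$ for all $\pi$, and:
\begin{enumerate}[label=\roman*.]
  \item $\varphi$ is continuous and proper in each argument;
  \item for every $\theta\in\Theta$ and $w\in W$, the maps
  $\varphi(\theta,\cdot,\cdot)$ and $\varphi(\cdot,w,\cdot)$ are regular.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:A} corresponds to Assumptions~23 and~26 of~\cite{gkov}, and
Assumption~\ref{ass:B} to their Assumptions~23 and~27. The exceptional sets may
depend on the argument held fixed, and they need not be closed.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:A} or Assumption~\ref{ass:B}, the following hold.
\begin{enumerate}
  \item For every $\pi$, the zeros of $\varphi(\cdot,\cdot,\pi)$ in
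  $\Theta_\pi\times W$ are the pairs $(a_\pi(w),w)$, where
  $a_\pi:W\to\Theta_\pi$ is a homeomorphism. A conditional density of
  $\hth=a_{\hp}(w)$ given $\hp=\pi$ is
  \begin{equation}\label{eq:dens}
    \rho\big(a_\pi^{-1}(\theta)\big)\,
    \big\lvert J\big(\theta,a_\pi^{-1}(\theta),\pi\big)\big\rvert,
    \qquad J=\frac{\det D_\theta\varphi}{\det D_w\varphi}.
  \end{equation}
  Whenever $\varphi(\cdot,\cdot,\pi)$ is regular, as it is under
  Assumption~\ref{ass:A}, the maps $a_\pi$ and $a_\pi^{-1}$ are continuously
  differentiable off the projections of its exceptional set. If that set is
  empty, $a_\pi$ is a $\C^1$-diffeomorphism.
  \item If $p=1$, then $F_{\hp}(\theta_0)$ is uniform on $(0,1)$. Every
  percentile set is an exact $\alpha$-credible set and has exact coverage.
  \item For every $p$ and every Borel set $B\subseteq W$,
  \[
    \Pr\big(\theta_0\in a_{\hp}(B)\big)
    =\Pr\big(\hth\in a_{\hp}(B)\mid\hp\big)=\Pr(w\in B).
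  \]
\end{enumerate}
\end{theorem}

We now compare this statement with the printed one, starting with the
hypotheses. The growth condition in~\cite[Assumption~26]{gkov} is
$\norm{\varphi}\to\infty$ as $\norm{(\theta,w)}\to\infty$, and Assumption~27 has
the analogous conditions. This excludes the location model
$\varphi=\theta+w-\pi$, and yet it does not make $a_\pi$ injective. We replace it
by properness, the condition of the inversion theorem which it was meant to
supply, and we take the domains to be connected. Example~\ref{ex:growth} shows
that a change is needed on both points. We also make two readings explicit. Since
$(\theta_0,w_0)$ is unknown, the auxiliary estimator is taken to be unique for
all its possible values, as in~\cite[Assumption~4]{gkov}. Moreover, the maps are
continuous at exceptional points, and $\varphi$ is jointly continuous in
Assumption~\ref{ass:B}.

As for the first conclusion, differentiability of $a_\pi$ at every point can fail
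under either assumption (Example~\ref{ex:corner}). The factor $\lvert J\rvert$
belongs to an integral in $\theta$ rather than in $w$, so we have
written~\eqref{eq:dens} in the form in which Examples~40 and~41 of~\cite{gkov}
use it.

The claim on percentiles is made in~\cite{gkov} for every $p$. Its proof
identifies $F_\pi$ with $F_w\circ a_\pi^{-1}$, where $F_w$ is the distribution
function of $w$, and then takes $F_w(w_0)$ to be uniform. But $a_\pi$ need not
preserve the order, and $F_w(w_0)$ is in general not uniform when $p\geq2$
(see~\cite{gr}). Theorem~\ref{thm:main} settles both readings of the claim. If
percentiles are taken from $F_w\circ a_\pi^{-1}$, the resulting sets are
$a_\pi(B)$ with $B=\{\alpha_1<F_w<1-\alpha_2\}$. Exact credibility then implies
exact coverage in every dimension by claim~3, which is the classical pivotal
argument. If percentiles are taken from $F_\pi$ itself, the claim is true for
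$p=1$ by claim~2, and false for $p=2$ by Example~\ref{ex:rot}.

\begin{remark}\label{rem:scalar}
When $p=1$, no growth condition is needed. Theorem~\ref{thm:main} remains true
if properness is replaced throughout by the existence of a zero in each
argument, for all values of the others. In Assumption~\ref{ass:A}, this only says
that the SwiZs exists and that $\Theta_\pi$ is the set of its values. An instance
is the uniform model, where $\varphi=\theta w-\pi$, $W=(0,1)$ and
$\Theta_\pi=(\pi,\infty)$.
\end{remark}

\section{Examples}\label{sec:ex}
A function of the form $\varphi=g(\theta,w)-\pi$ arises in the setting
of~\cite{gkov} from one observation $x=g(\theta,w)$ and the estimating function
$x-\pi$. No data reduction is then needed. All our counterexamples can be put in
this form.

\begin{example}[growth and connectedness]\label{ex:growth}
The printed growth condition makes the zero set of $\varphi(\cdot,\cdot,\pi)$
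bounded. If this set is the graph of a bijection $W\to\Theta_\pi$, both domains
are therefore bounded, and the condition is void. Now identify $\R^2$ with
$\mathbb{C}$ and let
\[
  \varphi=\theta+w^2-\pi,\qquad W=\{1<\lvert w\rvert<2\},\qquad
  \Theta_\pi=\{1<\lvert\theta-\pi\rvert<4\}.
\]
Assumptions~23, 24 and~26 of~\cite{gkov} hold, but the solution $\pi-w^2$ is
two-to-one. The solution is also two-to-one for
$\varphi=\theta+\ln\lvert w\rvert-\pi$ with $\Theta=\Pi=\R$ and
$W=\R\setminus\{0\}$, where all our conditions hold except the connectedness of
$W$.
\end{example}

\begin{example}[a corner]\label{ex:corner}
Let $\Theta=W=\Pi=\R$ and
\[
  \varphi=\theta+w+\frac{\theta w}{2\sqrt{\theta^2+w^2}}-\pi,
\]
where the fraction is $0$ at the origin. The fraction is $\C^1$ in each variable
separately, with partial derivatives in $[-1/2,1/2]$. Hence
Assumption~\ref{ass:A} holds with $K=\{(0,0)\}$, and Assumption~\ref{ass:B} holds
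with empty exceptional sets. The map $a_0$ is positively homogeneous and, by
symmetry, is its own inverse. If it were differentiable at $0$, it would be
linear, so $a_0(w)=\pm w$. This is impossible because $\varphi(\pm1,1,0)\neq0$.
\end{example}

It is well known that fiducial probability and coverage can disagree when there
are several parameters (see~\cite[Section~7.2]{dawid}). The last example shows
that they do so for the very sets, and under the very conditions, of~\cite{gkov}.

\begin{example}[percentiles with two parameters]\label{ex:rot}
Let $\Theta=W=\Pi=\R^2$, and let $\rho$ be the standard bivariate normal density.
Write $v=\theta-\pi$, let $G(\theta,\pi)$ be the vector $v$ rotated by the angle
$\pi_2/(1+\norm{v}^2)$, and put $\varphi=G(\theta,\pi)-w$. This map is smooth,
and it is proper in each argument because $\norm{G}=\norm{\theta-\pi}$. In polar
coordinates $v=(r\cos t,r\sin t)$, the vector $G$ has radius $r$ and angle
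\[
  t+\frac{\pi_2}{1+r^2}=t+\frac{\theta_2-r\sin t}{1+r^2}.
\]
The Jacobian determinant of $v\mapsto G$ is thus $1$ when $\pi$ is fixed, and
$1-v_1/(1+\norm{v}^2)\geq1/2$ when $\theta$ is fixed. So Assumption~\ref{ass:B}
holds with empty exceptional sets, and by Lemma~\ref{lem:main} so does
Assumption~\ref{ass:A}. Since $\rho(G)=\rho(v)$, the variable $\hth-\hp$ has
density $\rho$ given $\hp$, whereas $\theta_0-\hp$ has density
\begin{equation}\label{eq:tilt}
  \rho(v)\left(1-\frac{v_1}{1+\norm{v}^2}\right).
\end{equation}

Take $\alpha_1=1/4$ and $\alpha_2=1/2$, and let $\Phi$ be the standard normal
distribution function. Then $C_\pi=\pi+D$, where
$D=\{v:1/4<\Phi(v_1)\Phi(v_2)<1/2\}$. A product of two independent uniform
variables has distribution function $z-z\ln z$, so
\[
  \int_D\rho(v)\dd v=\Big(\frac12+\frac{\ln2}{2}\Big)
  -\Big(\frac14+\frac{\ln4}{4}\Big)=\frac14=1-\alpha.
\]
Hence $C_\pi$ is an exact $\alpha$-credible set for every $\pi$. The set $D$ is
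symmetric in $v_1$ and $v_2$. Also $v_1+v_2>0$ on $D$, since otherwise
$\Phi(v_1)\Phi(v_2)\leq\Phi(v_1)\Phi(-v_1)\leq1/4$. By~\eqref{eq:tilt}, for every
$\theta_0$,
\[
  \Pr(\theta_0\in C_{\hp})
  =\frac14-\frac12\int_D\frac{v_1+v_2}{1+\norm{v}^2}\,\rho(v)\dd v<\frac14.
\]
Marginal percentile intervals fail as well, because~\eqref{eq:tilt} is smaller
than $\rho$ on every strip $\{0<v_1<c\}$.

To place the example under the printed hypotheses, let $g(\theta,w)$ be the
unique zero of $\varphi(\theta,w,\cdot)$. By the local implicit function theorem,
$g$ is smooth with invertible partial Jacobians, and $g(\theta,w)-\pi$ has the
same zeros as $\varphi$. Finally, reparametrize every coordinate of $\theta$, $w$
and $\pi$ by its arctangent. The probabilities above are unchanged and the
domains become bounded, so Assumptions~23, 24, 26 and~27 of~\cite{gkov} all hold.
\end{example}

\appendix
\section{Technical results}

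\begin{lemma}\label{lem:main}
Let $f:X\times Y\to\R^p$ be regular. Its zeros are the pairs $(a(y),y)$, where
$a:Y\to X$ is a homeomorphism. The maps $a$ and $a^{-1}$ are continuously
differentiable off the projections of $K$, and for every Borel function $q\geq0$,
\begin{equation}\label{eq:cov}
  \int_Yq(y)\dd y=\int_Xq\big(a^{-1}(x)\big)
  \left\lvert\frac{\det D_xf}{\det D_yf}\big(x,a^{-1}(x)\big)\right\rvert\dd x.
\end{equation}
\end{lemma}

\begin{proof}
Call $y$ \emph{good} if it is not the second coordinate of a point of $K$. Good
points are dense in $Y$.

\textit{(1) The Newton step.} Let $y$ be good and $h=f(\cdot,y)$. Take $R$ large
enough for $L=\{x\in X:\norm{h(x)}\leq R\}$ to be nonempty. By properness, $L$ is
compact. Put $v=-(Dh)^{-1}h$ and $M=\max_L\norm{(Dh)^{-1}}$, so that
$\norm{v}\leq M\norm{h}$ on $L$. As $Dh$ is uniformly continuous on a compact
neighborhood of $L$, there is $s\in(0,1)$ such that $x+tv(x)\in X$ and
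$\norm{Dh(x+tv(x))-Dh(x)}\leq1/(2M)$ for all $x\in L$ and $t\in[0,s]$. For such
$x$ and $t$, the mean value inequality gives
\begin{equation}\label{eq:newton}
  \norm{h(x+tv(x))}\leq\norm{h(x)+tDh(x)v(x)}+\frac{t\norm{v(x)}}{2M}
  \leq\Big(1-\frac t2\Big)\norm{h(x)}.
\end{equation}
Thus $N(x)=x+sv(x)$ maps $L$ continuously into itself, and its iterates satisfy
\begin{equation}\label{eq:iter}
  \norm{h\circ N^k}\leq(1-s/2)^kR\quad\text{on }L.
\end{equation}

\textit{(2) Existence.} By~\eqref{eq:iter}, the minimum of $\norm{h}$ on $L$ is
$0$, so $f(\cdot,y)$ has a zero when $y$ is good. Any $y$ is a limit of good
points. By properness, a subsequence of the corresponding zeros converges in $X$,
and the limit is a zero of $f(\cdot,y)$.

\textit{(3) Uniqueness.} Fix any $y$. A zero $x$ of $f(\cdot,y)$ with
$(x,y)\notin K$ is isolated, because $D_xf$ is invertible there. So $f(\cdot,y)$
has at most countably many zeros. Suppose that $x_0\neq x_1$ are two of them.
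Choose a closed ball in $X$, centered at $x_0$ and not containing $x_1$, whose
boundary $S$ contains no zero. For a good $y'$ close enough to $y$, the map
$h=f(\cdot,y')$ satisfies
\[
  \max\{\norm{h(x_0)},\norm{h(x_1)}\}<m:=\min_S\norm{h}.
\]
Join $x_0$ to $x_1$ by a path $\Gamma$ in $X$, and apply step (1) with
$R=\max_\Gamma\norm{h}$. By~\eqref{eq:newton}, we have $\norm{h}<m$ along each of
the two polygonal lines $x_j,N(x_j),N^2(x_j),\dots$, so neither line meets $S$.
Hence $N^k(x_0)$ is inside $S$ and $N^k(x_1)$ is outside, and the path
$N^k(\Gamma)$ meets $S$. Now~\eqref{eq:iter} gives $0<m\leq(1-s/2)^kR$ for every
$k$, a contradiction.

\textit{(4) Regularity.} Let $a(y)$ be the unique zero of $f(\cdot,y)$. If
$y_k\to y$, then by properness every subsequence of $a(y_k)$ has a further
subsequence converging to a zero of $f(\cdot,y)$, that is, to $a(y)$. So $a$ is
continuous. Exchanging the roles of $x$ and $y$ gives a continuous inverse.

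Let $(a(y),y)\notin K$, and put $\xi=a(y+\eta)-a(y)$, which tends to $0$ with
$\eta$. Differentiability of $f$ gives
$0=D_xf\,\xi+D_yf\,\eta+o(\norm{\xi}+\norm{\eta})$. As $D_xf$ is invertible, we
get first $\xi=O(\norm{\eta})$ and then $Da=-(D_xf)^{-1}D_yf$. Symmetrically,
$D(a^{-1})=-(D_yf)^{-1}D_xf$. Both expressions are continuous off $K$.
Formula~\eqref{eq:cov} is the change of variables $y=a^{-1}(x)$
(Appendix~\ref{app:gen}).
\end{proof}

\section{Finite sample}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We prove claim~1 under each assumption, and then deduce claims~3 and~2.

\textit{Claim 1 under Assumption~\ref{ass:A}.} Apply Lemma~\ref{lem:main} to
$\varphi(\cdot,\cdot,\pi)$. Taking $q(w)=\rho(w)\mathbf{1}_E(a_\pi(w))$
in~\eqref{eq:cov}, for Borel sets $E$, gives~\eqref{eq:dens}. The lemma also
gives the assertion on differentiability whenever $\varphi(\cdot,\cdot,\pi)$ is
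regular.

\textit{Claim 1 under Assumption~\ref{ass:B}.} By Lemma~\ref{lem:main}, applied
to $\varphi(\theta,\cdot,\cdot)$ and to $\varphi(\cdot,w,\cdot)$, the equation
$\varphi=0$ has exactly one solution in each of its three arguments when the
other two are given. Thus $\hp(\theta,w)$ is well defined and $a_\pi$ is a
bijection. Properness makes $a_\pi$ and its inverse continuous, as in step (4).

Let $\delta_\theta,\delta_w,\delta_\pi$ be the absolute determinants of the three
partial Jacobians of $\varphi$, evaluated on its zero set and replaced by $1$
where undefined or zero. We use~\eqref{eq:cov} twice: from $\pi$ to $\theta$ with
$w$ fixed, then from $w$ to $\pi$ with $\theta$ fixed. For Borel sets
$E\subseteq\Theta$ and $A\subseteq\Pi$, Tonelli's theorem gives
\begin{align*}
  \int_A\Pr\big(a_\pi(w)\in E\big)\dd\pi
  &=\int_W\int_E\mathbf{1}_A\big(\hp(\theta,w)\big)\,\rho(w)\,
    \frac{\delta_\theta}{\delta_\pi}\dd\theta\dd w\\
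  &=\int_A\int_E\rho\big(a_\pi^{-1}(\theta)\big)\,
    \frac{\delta_\theta}{\delta_\pi}\,\frac{\delta_\pi}{\delta_w}
    \dd\theta\dd\pi.
\end{align*}
The replacement by $1$ affects only a null set: for each determinant it concerns
countably many points when $w$, or $\theta$, is fixed, and both substitutions
preserve null sets. Since $A$ is arbitrary, \eqref{eq:dens} integrates over $E$ to
$\Pr(a_\pi(w)\in E)$ for almost every $\pi$. Letting $E$ range over the countably
many rational boxes in $\Theta$ shows that~\eqref{eq:dens} is the density of
$a_\pi(w)$ for almost every $\pi$. This suffices, because $\hp$ has a density
by~\eqref{eq:cov} applied to $\varphi(\theta_0,\cdot,\cdot)$.

\textit{Claim 3.} Under either assumption, $\theta_0$ belongs to
$\Theta_{\hp(\theta_0,w)}$ and solves the equation defining
$a_{\hp(\theta_0,w)}(w)$. Therefore
\begin{equation}\label{eq:id}
  a_{\hp(\theta_0,w)}(w)=\theta_0\quad\text{for all }w\in W.
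\end{equation}
In particular $\theta_0=a_{\hp}(w_0)$, while $\hth=a_{\hp}(w)$. As $a_{\hp}$ is
injective, the two events in the claim are $\{w_0\in B\}$ and $\{w\in B\}$. They
have the same probability, and the second is independent of $\hp$.

\textit{Claim 2.} Let $p=1$. If $a_\pi(w)=a_{\pi'}(w)=\theta$ for some $w$, then
$\pi=\hp(\theta,w)=\pi'$. Hence the continuous function $a_\pi-a_{\pi'}$ vanishes
everywhere or nowhere, and so its sign is constant on the interval $W$. Fix
$w_*\in W$ and put $T(w)=a_{\hp(\theta_0,w)}(w_*)$. Take $\pi=\hp(\theta_0,w_0)$
and $\pi'=\hp(\theta_0,w)$, and compare the signs at $w$ and at $w_*$.
By~\eqref{eq:id},
\[
  \sign\big(a_{\hp}(w)-\theta_0\big)=\sign\big(T(w_0)-T(w)\big)
  \quad\text{for all }w_0,w\in W.
\]
The left side vanishes only when $w=w_0$. So $T$ is injective, and $T(w)$ has a
continuous distribution function $H$. It follows that
\[
  F_{\hp}(\theta_0)=\Pr\big(T(w)\geq T(w_0)\mid w_0\big)=1-H\big(T(w_0)\big),
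\]
which is uniform by the probability integral transform. Since $a_\pi$ is
injective, $F_\pi$ is continuous, and so $F_{\hp}(\hth)$ is also uniform, given
$\hp$. Each of these two variables falls in $(\alpha_1,1-\alpha_2)$ with
probability $1-\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:scalar}}]
Properness served only to show that zeros exist, are unique and vary
continuously. Existence is now assumed. For good $y$, the function $f(\cdot,y)$
is monotone, because its derivative never vanishes on the interval $X$. By
passing to the limit, it is monotone for every $y$. Its zeros thus form an
interval, and they are at most countable as in step (3). So there is exactly one
zero, and the function changes sign there. The signs at two points on either
side of the zero persist under small changes of the other arguments, which gives
continuity. The same reasoning applies to each argument.
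\end{proof}

\section{Generic results}\label{app:gen}
Besides elementary calculus and probability, two textbook facts were used.
\begin{enumerate}[label=\roman*.]
  \item \textit{Change of variables} (a case of~\cite[Theorem~7.26]{rudin}). Let
  $X\subseteq\R^p$ be open, and let $b:X\to\R^p$ be continuous, injective and
  differentiable off a countable set. Then
  $\int_{b(X)}q=\int_X(q\circ b)\lvert\det Db\rvert$ for every Borel $q\geq0$.
  \item \textit{Measurability} (a case of~\cite[Theorem~14.12]{kechris}). A map
  between Borel subsets of Euclidean spaces is Borel if its graph is Borel. This
  serves only to ensure that the estimators and $T$ are measurable.
\end{enumerate}

\end{document}
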